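# On the efficiency in distribution of Bayes-optimal and finite-horizon Gittins policies for Bernoulli bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaufmann, Cappé and Garivier observed in simulations that the finite-horizon Gittins policy has a smaller mean regret than KL-UCB and Bayes-UCB, but also that it takes more risks. We study the frequentist law of its draws, and that of the exact Bayes-optimal policy, for a fixed number of Bernoulli arms, uniform priors and a known horizon $n\to\infty$.

We prove an analogue of Lai–Robbins optimality in the stochastic order. The competitors are all strategies that draw arms of gap at least $1/\log n$ a uniformly polylogarithmic number of times on average. At every interior parameter, both policies draw each suboptimal arm stochastically less often than any competitor, up to a shift $O(\log\log n)$, a factor $1+1/\log n$ on probabilities and a remainder $\mathrm{polylog}(n)/n$. The same holds for the pseudo-regret, with a remainder $n^{-\alpha_0}$, where $\alpha_0>0$ depends on the parameter.

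The proof shows that the dynamic programming solution approximately follows a posterior quantile rule. On two-armed problems, KL-UCB and Bayes-UCB fail this stronger form of optimality, although they are less likely than the Gittins policy to draw the wrong arm a third of the time.

## 1 Two criteria of efficiency for the multiarmed bandit problem

An agent plays $n$ rounds on $K\ge2$ arms. The $k$-th draw of arm $j$ returns $Y_{j,k}$, and these variables are independent with Bernoulli laws $\mathcal B(\theta_j)$. A strategy $\pi$ may be randomized and may depend on $n$. Write $\theta^*=\max_j\theta_j$ and $\Delta_j=\theta^*-\theta_j$. Let $N_j^\pi$ be the number of draws of arm $j$. The pseudo-regret is the random variable
$$R^\pi=\sum_j\Delta_jN^\pi_j .$$
Let $d(z,x)=KL(\mathcal B(z),\mathcal B(x))$ and $d^+(z,x)=d(z,x)\mathbf 1_{z<x}$.

By the theorem of Lai and Robbins [11], a strategy whose mean regret is subpolynomial at every parameter draws a suboptimal arm at least $(1-o(1))\log n/d(\theta_j,\theta^*)$ times on average. Matching this bound is the usual criterion of efficiency. It says little about the chance of a bad run, so we ask for more: can one strategy make all the probabilities $\mathbb P_\theta(N_j>x)$ essentially as small as possible, at every $\theta$?

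As in [11], strategies that simply bet on one arm must be excluded. We call $\pi$ **regular** if there is $b$ such that, for all large $n$, all $\theta\in[0,1]^K$ and all $j$,
$$\Delta_j\ge 1/\log n\quad\Longrightarrow\quad \mathbb E_\theta[N^\pi_j]\le(\log n)^b. \tag{1}$$
UCB is regular by the bound of [2]. We check in Section 4 that KL-UCB [6] and Bayes-UCB [9] are regular too.

**The two Bayesian policies.** Give the $\theta_j$ independent uniform priors. A *Bayes-optimal policy* maximizes the expected total reward in this model, and is obtained by dynamic programming on the counts of all arms. The *finite-horizon Gittins policy* (FHG) draws an arm of largest index
$$\nu_j=\sup_{1\le\tau\le r}\frac{\mathbb E[\theta_j\tau]}{\mathbb E[\tau]}.$$
Here $r$ is the number of rounds left, the expectations are under the current posterior, and $\tau$ is a stopping time for the future outcomes of arm $j$. Ties are broken arbitrarily.

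FHG is stated in [9] to be Bayes-optimal, but this is false in general [3, 12]. We therefore treat both policies, and write $B$ for either one.

**Are Bayesian algorithms risky?** The frequentist analysis of FHG is left open in [9], where experiments suggest that it is both better on average and more risky than its competitors. For Gaussian rewards, Lattimore [12] proved logarithmic mean regret, without the sharp constant, for FHG and for the two-armed Bayes-optimal policy. Lai [10] and Kaufmann [8] proved asymptotic optimality for explicit approximations of these policies. Russo [14] related the discounted Gaussian Gittins index to a posterior quantile.

The law of the regret has been studied for other algorithms. Deviation bounds, and the role that a known horizon plays in them, appear in [1, 15]. Trade-offs between the orders of the mean and of the tail are given in [16]. Fan and Glynn proved central limit theorems for UCB and Thompson sampling [5], and showed that asymptotic optimality forces heavy tails [4]; see also [13].

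We compare whole distributions instead. Theorem 2 states that $B$ is regular, and that for every regular $\pi$, every $\theta\in(0,1)^K$, every suboptimal $j$ and all large $n$,
$$\mathbb P_\theta\big(N^B_j>x+C\log\log n\big)\le\Big(1+\frac1{\log n}\Big)\mathbb P_\theta\big(N^\pi_j>x\big)+\frac{(\log n)^C}{n}\qquad\text{for all }x. \tag{2}$$
The main obstacle is that the Bayes-optimal policy is only defined implicitly. Section 2 deals with this, Section 3 proves (2), and Section 4 returns to the comparison made in [9].

Throughout, $n$ is large and
$$\ell=\log n,\qquad \varepsilon=\ell^{-2},\qquad m=\lceil \ell^6\rceil .$$

## 2 Locating the Bayesian solution: a quantile rule

In this section $\mathbb P$ and $\mathbb E$ refer to the Bayesian model started from an arbitrary state, with $r\le n$ rounds left. How large $n$ must be depends only on $K$.

**Bounding the posterior tail.** Consider an arm with $k$ observations, of which $s$ are ones and $f$ are zeros, and let $z=s/k$. Its posterior tail $G(x)=\mathbb P(\theta>x)$ equals $\mathbb P(\mathrm{Bin}(k+1,x)\le s)$, the identity used in [9]. The standard binomial bounds give
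$$\frac{1-x}{k+1}e^{-kd^+(z,x)}\le(1-x)\,\mathbb P(\mathrm{Bin}(k,x)\le s)\le G(x)\le e^{-kd^+(z,x)}. \tag{3}$$
By symmetry and Pinsker's inequality, the posterior puts mass at most $e^{-2kt^2}$ on each side of $[z-t,z+t]$. We also have
$$x\mapsto \frac{G(x)}{(1-x)^{f+1}}\ \text{ is nondecreasing},\qquad y^{f+1}\le G(1-y)\le\big((k+1)y\big)^{f+1}. \tag{4}$$
Indeed, the ratio is proportional to $\int_0^1(1-(1-x)v)^sv^f\,dv$ and equals $1$ at $x=0$. The last inequality is a union bound for $\mathbb P(\mathrm{Bin}(k+1,y)\ge f+1)$.

We write $G_i$ for the current tail of arm $i$, and $G_{i,k}$ for its tail after $k$ further draws. Stopping at the first $k$ with $G_{i,k}(y)<t$ shows that
$$\mathbb P\Big(\theta_i>y,\ \min_{k\le m}G_{i,k}(y)<t\Big)\le t. \tag{5}$$

**An optimal policy makes few bad draws.** Fix a deterministic policy $\pi^*$ that is optimal from every state, and let $N_i$ count its draws of arm $i$ in the remaining rounds. We compare $\pi^*$ with policies that run it on partly simulated data.

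**Lemma 1.** *From every state and for every $\eta\in(0,1)$,*
$$\mathbb E\Big[\sum_iN_i\mathbf 1_{\Delta_i\ge\eta}\Big]\le150K\eta^{-3}\ell .$$

*Proof.* Let $k=\lceil32\eta^{-2}\ell\rceil$. We may assume $Kk<r$. Consider the following policy.

1. Draw each arm $k$ times. Let $\iota$ be the best arm in this pilot sample, and let $D$ be the set of arms whose pilot mean is at least $\eta/2$ below that of $\iota$.
2. For each $i\in D$, sample a fictitious parameter from the updated posterior.
3. Run $\pi^*$ from the original state. When it requests an arm outside $D$, draw that arm. When it requests an arm of $D$, give it an outcome simulated with the fictitious parameter, draw $\iota$ instead, and ignore the real outcome.

Given the pilot sample, the parameter vector that $\pi^*$ faces has the same law as $\theta$. A complete run therefore earns the optimal value plus $\mathbb E\sum_{i\in D}(\theta_\iota-\theta_i)N_i$. Only its last $Kk$ rounds fall beyond the horizon, so optimality gives
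$$\mathbb E\sum_{i\in D}(\theta_\iota-\theta_i)N_i\le Kk .$$
By Hoeffding's inequality, all pilot means are accurate to within $\eta/8$, except with probability $2K/n$. When they are, $D$ contains every arm with $\Delta_i\ge\eta$, and $\theta_\iota-\theta_i\ge\eta/4$ on $D$. The expectation in the lemma is thus at most $(4/\eta)(Kk+4K)$. ∎

**An optimal policy does not forget a promising arm.** Put $\delta=m^{-6}$ and $T=m^{26}/n$.

**Lemma 2.** *If $r\ge n/2$, then for every arm $i$ and every level $y$,*
$$\mathbb P\Big(N_i<m,\ \ \min_{k\le N_i}G_{i,k}(y)\ge T,\ \ \max_{p\ne i}\theta_p\le y-\delta\Big)\le n^{-2}.$$

*Proof.* Take $3m$ consecutive windows of length $V=\lfloor r/(3m)\rfloor$. Call a window *typical* if its total reward is within $V\delta/4$ of the sum of the means of the arms drawn. By the Azuma–Hoeffding inequality, a window is atypical with conditional probability at most $2e^{-V\delta^2/8}\le n^{-3}$.

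Call a window *idle* if three conditions hold: the tail of arm $i$ at $y$ is at least $T$ at its start, arm $i$ is not drawn in it, and its total reward is at most $V(y-3\delta/4)$. Given the history $\mathcal F$ at the start of the window, idleness depends only on the other arms. It is therefore independent of $\theta_i$.

If a window is idle and typical and $\theta_i>y$, the gaps of the arms drawn in it sum to at least $V\delta/2$. At least $V\delta/4$ of these draws then have gap at least $\delta/4$. Lemma 1, applied at the start of the window, yields
$$T\,\mathbb P(\text{idle}\mid\mathcal F)\le n^{-3}+O\Big(\frac{\ell}{\delta^4V}\Big)=O\Big(\frac{\ell m^{25}}n\Big).$$
Hence $\mathbb P(\text{idle}\mid\mathcal F)\le1/8$.

On the event of the lemma, at least $2m$ windows contain no draw of $i$, and each of them is idle if it is typical. The event thus has probability at most $2^{3m}8^{-2m}+3mn^{-3}\le n^{-2}$. ∎

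**Probing an arm first.** Now fix an arm $j$ and a level $\lambda$ with
$$G_j(\lambda)\le\frac1{n\ell^3}. \tag{6}$$
Call arm $i$ a *contender* if $G_i(\lambda+3\varepsilon/4)\ge1/n$, and call it *certified* if $1-G_i(\lambda+\varepsilon/2)\le1/(n\ell^3)$. Arm $j$ is neither.

A contender with at least $m$ observations is certified. Indeed, its posterior puts mass at most $e^{-\ell^2/32}$ on each side of $[z-\varepsilon/8,z+\varepsilon/8]$, which forces $z\ge\lambda+5\varepsilon/8$.

The next lemma is a variant of the classical interchange argument.

**Lemma 3.** *Suppose that $\pi^*$ starts with $j$. Let $\tau\le m$ be a stopping time for the outcomes of an arm $i\neq j$. Let $H$ be an event, determined at time $\tau$, on which $i$ is then certified. Then*
$$\frac\varepsilon4\,\mathbb P(H)\le m\,\mathbb P(N_i<\tau),$$
*where $N_i$ and $\tau$ are computed from the same outcomes.*

*Proof.* Draw arm $i$ exactly $\tau$ times and store the outcomes. Then run $\pi^*$, serving its requests for $i$ from the store as long as possible. On $H$, replace arm $j$ by an independent fictitious copy: each request for $j$ receives a simulated outcome, while we draw $i$ and ignore the result.

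This replacement does not change the joint law of the run of $\pi^*$ and of arm $i$. A complete run takes $r+(\tau-N_i)^+$ rounds. Cutting it at $r$ rounds and using optimality, we get
$$\mathbb E[\mathbf 1_HN_j(\theta_i-\theta_j)]\le\mathbb E(\tau-N_i)^+\le m\,\mathbb P(N_i<\tau).$$
Since $1\le N_j\le n$, the product $N_j(\theta_i-\theta_j)$ is at least $\varepsilon/2$ when $\theta_i>\lambda+\varepsilon/2$ and $\theta_j\le\lambda$, and it is at least $-n$ otherwise. Its conditional mean given $H$ is therefore at least $\varepsilon/2-4\ell^{-3}\ge\varepsilon/4$. ∎

We can now show that both policies follow a quantile rule.

**Theorem 1.** *Let $A=12K+163$ and $n\ge n_0(K)$. Consider any state with $r\le n$ rounds left, two arms $i,j$ and a level $\lambda$ such that*
$$G_j(\lambda)\le\frac1{n\ell^3},\qquad G_i(\lambda+\varepsilon)\ge\frac{\ell^A}n .$$
*If $r\ge n/2$, or if arm $i$ has at least $m$ observations, then drawing $j$ is not Bayes-optimal, and $\nu_j<\nu_i$.*

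*Proof for FHG.* Since $\mathbb E[(\theta_j-\lambda)\tau]\le nG_j(\lambda)$ and $\tau\ge1$, we have $\nu_j\le\lambda+\ell^{-3}$. If $i$ has at least $m$ observations, it is certified, and $\nu_i\ge\mathbb E\theta_i>\lambda+\ell^{-3}$.

If $r\ge n/2$, draw $i$ for $m$ rounds, and continue to the end if and only if these outcomes average at least $\lambda+3\varepsilon/4$. For this stopping time,
$$\mathbb E[(\theta_i-\lambda-\varepsilon/2)\tau]\ge-m+(r-m)\Big(\frac{\varepsilon\ell^A}{4n}-e^{-\ell^2/8}\Big)>0. \tag{7}$$
Thus $\nu_i>\lambda+\varepsilon/2>\nu_j$.

*Proof for the Bayes-optimal policy.* Suppose that $j$ is optimal, and choose $\pi^*$ to start with $j$. Lemma 3 with $\tau=0$ shows that no arm is certified, so every contender has fewer than $m$ observations. This settles the case where $i$ has at least $m$ observations.

Assume now $r\ge n/2$, and let $G=\max_pG_p$. From here on we only use $G(\lambda+\varepsilon)\ge\ell^A/n$, and $i$ denotes the arm that we choose to probe. Define levels $\lambda+\varepsilon\le u_0<\dots<u_K<1$ by
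$$G(u_a)=m^{27+2(K-a)}/n .$$
Arms that are not contenders have tails below $1/n$ at every level above $\lambda+3\varepsilon/4$.

*Case 1: $u_K>1-m^{-5}$.* Let $i$ be a contender with the smallest number $f$ of zeros. Applying (4) to the contender that attains $G(u_K)$ gives $m^{-4(f+1)}\ge T$.

Let $\tau$ be the time of the first new zero of arm $i$, capped at $m$. Let $H$ be the event that the first $m$ new outcomes are all ones. On $H$ the arm is still a contender, so it is certified. By (4),
$$\mathbb P(H)\ge G_i(1-1/m)(1-1/m)^m\ge m^{-(f+1)}/4 .$$

Put $y=1-m^{-4}$. By (4), $G_{i,k}(y)\ge T$ for all $k<\tau$. Since $\lambda+\varepsilon<1$, we have $y-\delta\ge\lambda+3\varepsilon/4$. Hence every arm, contender or not, satisfies $G_p(y-\delta)\le(2m^{-3})^{f+1}$. Lemma 2 gives $\mathbb P(N_i<\tau)\le K(2m^{-3})^{f+1}$. Lemma 3 then implies
$$\varepsilon/16\le mK(2m^{-2})^{f+1}\le2K/m,$$
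which is false.

*Case 2: $u_K\le1-m^{-5}$.* Applying the first part of (4) to the contenders gives
$$G(u_a-\delta)\le(1+1/m)^mG(u_a)\le3G(u_a). \tag{8}$$
There are $K+1$ levels, so some arm $i$ attains the maximum $G$ at two of them, say $x<u$. Then
$$m^2\le G_i(x)/G_i(u)\le m^{2K},\qquad G_i(u)\ge mT .$$
We build a probe that succeeds with probability of order $G(x)$, but makes a draw that $\pi^*$ would not make only with probability $O(G(x)/m^2)$.

Let $\varphi(t)=\arcsin\sqrt t$. The Hellinger affinity of $\mathcal B(t)$ and $\mathcal B(t')$ is $\cos(\varphi(t)-\varphi(t'))$. The usual inequalities for this affinity give
$$d(t,t')\ge(\varphi(t)-\varphi(t'))^2,\qquad \|\mathcal B(t)^{\otimes k}-\mathcal B(t')^{\otimes k}\|_{TV}\le\sqrt k\,|\varphi(t)-\varphi(t')|. \tag{9}$$
The density of $\varphi(\theta_i)$ is proportional to $\sin^{2s+1}\cos^{2f+1}$. It is log-concave, hence so is its tail function. With $w=\varphi(u)-\varphi(x)$ and $h=\log m$, this implies
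$$\begin{aligned}\mathbb P\big(\varphi(\theta_i)>\varphi(u)+w\big)&\le G(u)/m^2,\\ \mathbb P\big(\varphi(\theta_i)>\varphi(u)-2hw\big)&\le m^{4Kh}G(u)\le n^{-1/2}.\end{aligned} \tag{10}$$
In particular $2hw<\pi/2$, so $w$ is small.

Let $k_0=\min(m,\lfloor1/(100w^2)\rfloor)$. If $k_0=m$, let $F$ be the sure event. Otherwise, let $F$ be the event that the mean $\bar Y$ of the first $k_0$ new outcomes of arm $i$ satisfies $\varphi(\bar Y)\ge\varphi(u)-hw$. In this second case $k_0w^2\ge1/200$, and Chernoff's bound with (9) and (10) gives
$$\mathbb P(F^c\mid\theta_i)\le e^{-h^2/200}\ \text{ if }\theta_i\ge u,\qquad \mathbb P(F)\le n^{-1/2}+e^{-h^2/200}\le m^{-2}. \tag{11}$$

Define
$$E=F\cap\Big\{\min_{k\le k_0}G_{i,k}(u)\ge T\Big\},\qquad H=E\cap\Big\{\min_{k\le m}G_{i,k}(x)\ge T\Big\}.$$
Let $\tau$ be the first time at which one of these three requirements is violated, with $F$ checked at time $k_0$. Set $\tau=m$ if none is violated. On $H$, arm $i$ ends as a contender with at least $m$ observations, so it is certified.

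We first bound $\mathbb P(H)$ from below. By (10), the event $\varphi(u)<\varphi(\theta_i)\le\varphi(u)+w$ has probability at least $mT/2$. By (5) and (11), the conditional probability of $E$ given this event is at least $4/5$. So some value of $\theta_i$ in this range gives $E$ probability at least $4/5$. Since $E$ depends on $k_0$ outcomes and $2w\sqrt{k_0}\le1/5$, inequality (9) shows that $\mathbb P(E\mid\theta_i)\ge3/5$ for all $\theta_i\in(x,u]$. Using (5) again,
$$\mathbb P(H)\ge\tfrac35\big(G(x)-G(u)\big)-T\ge G(x)/4 .$$

We now bound $\mathbb P(N_i<\tau)$. If $N_i<\min(\tau,k_0)$, Lemma 2 applies at level $u$. If $k_0\le N_i<\tau$, then $k_0<m$, the event $F$ holds, and Lemma 2 applies at level $x$. Since $F$ is independent of the other arms, (8) and (11) give
$$\mathbb P(N_i<\tau)\le3KG(u)+3Km^{-2}G(x)+2n^{-2}\le7Km^{-2}G(x).$$
Lemma 3 now yields $\varepsilon/16\le7K/m$, which is false. ∎

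**Bayes-optimal policy versus Bayes-UCB.** By Theorem 1, during the first half of the game, the $(1-1/(n\ell^3))$-quantile of the arm drawn is at least the $(1-\ell^A/n)$-quantile of every arm, minus $\ell^{-2}$. This justifies, for any $K$ and uniformly over states, the idea in [9] that a posterior quantile approximates the optimal decision rule. However, the order of this quantile is set by the horizon, whereas Bayes-UCB uses the current time. Section 4 shows that the difference matters.

## 3 The law of the draws: optimality in the stochastic order

We return to the frequentist model. Now $G_{j,k}$ and $\hat\mu_{j,k}$ are the posterior tail and the empirical mean after the first $k$ draws of arm $j$.

**A sequential test as benchmark.** Fix $\theta\in(0,1)^K$ with at least one suboptimal arm, and let $\Delta$ be the smallest positive gap. For suboptimal $j$, set
$$\tau_j=\min\{k\ge1:\ kd^+(\hat\mu_{j,k},\theta^*)\ge L\},\qquad L=\ell+4\log\ell .$$
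This is the time at which an observer who knew $\theta^*$ would discard arm $j$. The $\tau_j$ are independent.

The statistic $kd^+(\hat\mu_{j,k},\theta^*)$ is the maximum over $z\le\theta^*$ of the log-likelihood ratio of $z$ against $\theta^*$. It therefore increases by at most $c_1=-\log(1-\theta^*)$ at each draw. With $M=\lceil4\ell/\Delta^2\rceil$, Hoeffding's and Pinsker's inequalities give $\mathbb P_\theta(\tau_j>M)\le n^{-2}$.

**Lemma 4.** *The policy $B$ is regular. Moreover, for large $n$,*
$$\mathbb P_\theta(N_j^B>\tau_j\text{ for some suboptimal }j)\le\ell^{A+10}/n .$$

*Proof.* For the moment, let $\theta\in[0,1]^K$ be arbitrary. Let $\Omega_1$ be the event that $|\hat\mu_{i,k}-\theta_i|\le\varepsilon/2$ for all $i$ and all $m\le k\le n$. It fails with probability at most $1/n$. On $\Omega_1$, for such $k$, the posterior puts mass at most $e^{-\ell^2/2}$ on each side of $[\theta_i-\varepsilon,\theta_i+\varepsilon]$.

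By (3), $G_{i,k}(\theta_i-\varepsilon)$ is at least $\varepsilon$ times the distribution function of $\mathrm{Bin}(k,\theta_i)$ at the observed number of ones. Hence
$$\mathbb P_\theta\big(G_{i,k}(\theta_i-\varepsilon)\le t\big)\le t/\varepsilon. \tag{12}$$
Let $\Omega$ be the part of $\Omega_1$ on which $G_{i,k}(\theta_i-\varepsilon)\ge\ell^A/n$ for all $i$ and all $k\le n$. A union bound over $k<m$ gives $\mathbb P_\theta(\Omega^c)\le\ell^{A+9}/n$.

Work on $\Omega$. While $r\ge n/2$, Theorem 1 applies with an optimal arm $i$ and $\lambda=\theta^*-2\varepsilon$. During these rounds, arms with gap at least $3\varepsilon$ are thus drawn at most $m$ times. The arm drawn most often in these rounds has more than $m$ observations, so its gap is below $3\varepsilon$.

Consequently, at every round of the game, some arm $i$ meets the hypotheses of Theorem 1 for $\lambda=\theta^*-5\varepsilon$. So
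$$\text{arm } j\text{ is not drawn when }\ G_j(\theta^*-5\varepsilon)\le1/(n\ell^3). \tag{13}$$
In particular $N_j^B\le m$ on $\Omega$ if $\Delta_j\ge6\varepsilon$, which proves regularity.

For our fixed $\theta$ and $k\le M$, replacing $\theta^*$ by $\theta^*-5\varepsilon$ changes $kd^+(\hat\mu_{j,k},\theta^*)$ by $O(M\varepsilon)=o(1)$. By (3) and (13), $N_j^B\le\tau_j$ on $\Omega\cap\{\tau_j\le M\}$. ∎

**No regular strategy beats the benchmark.** The change of measure of [11] controls typical runs. To control rare runs with a small relative error, we apply it conditionally on the sufficient statistics.

**Lemma 5.** *Let $J$ be a nonempty set of suboptimal arms and let $\pi$ be regular. Put $W=\sum_{j\in J}\Delta_j\tau_j$ and $X=\sum_{j\in J}\Delta_jN_j^\pi$. There is $C$ such that, for large $n$ and all $x$,*
$$\mathbb P_\theta(W>x)\le(1+1/\ell)\,\mathbb P_\theta(X>x-C\log\ell)+\xi_n .$$
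*Here $\xi_n=2n^{-2}$ if $|J|=1$. In general $\xi_n=n^{-\alpha_1}$, where $\alpha_1>0$ depends only on $\theta$.*

*Proof.* Let $D=C\log\ell$, and let $\rho>0$ be a constant chosen below. Call a family of integers $(k_j,s_j)_{j\in J}$, with $z_j=s_j/k_j\in[0,1]$, *admissible* if
$$1\le k_j<M,\qquad L-c_1\le k_jd^+(z_j,\theta^*)<L,\qquad\sum_{j\in J}\Delta_j(k_j+1)>x .$$
When $|J|\ge2$, we also require $|z_j-\theta_j|\le\rho$ for all $j\in J$.

Let $\Gamma$ be the event that, for all $j\in J$, we have $\tau_j\le M$ and, when $|J|\ge2$, $|\hat\mu_{j,\tau_j-1}-\theta_j|\le\rho$. On $\Gamma\cap\{W>x\}$, the counts after $\tau_j-1$ draws form an admissible family. If $|J|=1$, then $\mathbb P_\theta(\Gamma^c)\le n^{-2}$. In general $\tau_j-1\ge\ell/c_1$, so
$$\mathbb P_\theta(\Gamma^c)\le Kn^{-2}+2KMn^{-2\rho^2/c_1}.$$

Admissibility keeps $z_j$ below $\theta^*$ by a margin that depends only on $\theta$. So there is $c_2=c_2(\theta)>0$ such that the Hellinger affinity of $\mathcal B(z_j)$ and $\mathcal B(\theta^*+1/\ell)$ is at most $e^{-c_2}$. Choose $\rho$ so that $|z-\theta_j|\le\rho$ implies
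$$\max\Big(\frac{\theta_j}z,\frac{1-\theta_j}{1-z}\Big)\le e^{c_2\Delta/(2K)} .$$

Fix an admissible family. Let $S$ be the event that, for each $j\in J$, the first $k_j$ outcomes of arm $j$ contain $s_j$ ones.

*Step 1: comparing $S$ with $\{W>x\}$.* We use the classical cycle lemma. Starting a sequence just after a minimum of its centred partial sums gives a cyclic shift whose partial averages are all at least its overall mean. For that shift of the first $k_j$ outcomes, $\tau_j>k_j$. By exchangeability,
$$\mathbb P_\theta(S)\le M^K\,\mathbb P_\theta(W>x). \tag{14}$$

*Step 2: reduction to one arm.* Fix integers $(n_j)_{j\in J}$ with $\sum_j\Delta_jn_j\le x-D$. Since $x<KM$, there are $O(\ell^K)$ such vectors. Let $E=\{N_j^\pi=n_j\text{ for all }j\in J\}$, and put
$$g=\max_{j\in J}(k_j-n_j),\qquad g'=\sum_{j\in J}(n_j-k_j)^+ .$$
We have $\sum_j\Delta_j(n_j-k_j)<K-D$. Hence $g\ge D/K-1$ and $g'\le Kg/\Delta$. If $|J|=1$, then $g'=0$.

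Let $\mathbb P_z$ be the model in which $\theta_j$ is replaced by $z_j$ for $j\in J$. Given $S$, the first $k_j$ outcomes have the same law under $\mathbb P_\theta$ and $\mathbb P_z$. The event $E$ involves only $g'$ further outcomes of the arms in $J$. Also $\mathbb P_z(S)\ge M^{-K}$, since $s_j$ is a mode of $\mathrm{Bin}(k_j,z_j)$. Therefore
$$\mathbb P_\theta(E\mid S)\le e^{c_2g/2}M^K\,\mathbb P_z(E\cap S). \tag{15}$$

*Step 3: change of measure.* Let $j$ attain the maximum defining $g$. Obtain $\mathbb P'$ from $\mathbb P_z$ by giving arm $j$ the mean $\theta^*+1/\ell$. Under $\mathbb P'$ all other arms have gap at least $1/\ell$, and on $E$ they receive at least $n/2$ draws. By (1), $\mathbb P'(E)\le2K\ell^b/n$.

Let $\Lambda_1$ and $\Lambda_2$ be the likelihood ratios of $\mathbb P'$ to $\mathbb P_z$ for the first $n_j$ outcomes of arm $j$ and for its next $g$ outcomes. On $S$,
$$\Lambda_1\Lambda_2=e^{-k_jd(z_j,\theta^*+1/\ell)}\ge e^{-L-O(1)} .$$
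Under $\mathbb P_z$, the variable $\Lambda_2$ is independent of $(\mathbf 1_E,\Lambda_1)$, and $\mathbb E_z\sqrt{\Lambda_2}\le e^{-c_2g}$. By the Cauchy–Schwarz inequality,
$$\mathbb P_z(E\cap S)\le O(e^{L/2})\,\mathbb E_z\big[\mathbf 1_E\sqrt{\Lambda_1\Lambda_2}\big]\le O(e^{L/2})\sqrt{\mathbb P'(E)}\,e^{-c_2g}=O(\ell^{2+b/2})\,e^{-c_2g}. \tag{16}$$

Combine (14)–(16), and sum over the vectors $(n_j)$ and the at most $M^{2K}$ admissible families. Uniformly in $x$,
$$\mathbb P_\theta(\Gamma,\ W>x,\ X\le x-D)\le O(\ell^{5K+2+b/2})\,e^{-c_2D/(2K)}\,\mathbb P_\theta(W>x).$$
For $C$ large enough, the right side is at most $\mathbb P_\theta(W>x)/(2\ell)$. Rearranging proves the lemma. ∎

Applying Lemmas 4 and 5 with $J=\{j\}$, and then with $J$ the set of all suboptimal arms, gives the main result.

**Theorem 2.** *Let $B$ be FHG or a Bayes-optimal policy for uniform priors. Then $B$ is regular. Let $\theta\in(0,1)^K$ and let $\pi$ be any regular strategy. There are $C=C(\theta,\pi)$ and $\alpha_0=\alpha_0(\theta)>0$ such that, for all large $n$, all $x\in\mathbb R$ and every suboptimal arm $j$,*
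$$\mathbb P_\theta\big(N_j^B>x+C\log\log n\big)\le\Big(1+\frac1{\log n}\Big)\mathbb P_\theta(N_j^\pi>x)+\frac{(\log n)^C}n,$$
$$\mathbb P_\theta\big(R^B>x+C\log\log n\big)\le\Big(1+\frac1{\log n}\Big)\mathbb P_\theta(R^\pi>x)+n^{-\alpha_0}.$$
*If only one arm is suboptimal, the remainder $n^{-\alpha_0}$ can be replaced by $(\log n)^C/n$.*

**The optimal law.** Since the benchmark is explicit, so are the optimal quantiles. For a suboptimal arm $j$, put
$$d_j=d(\theta_j,\theta^*),\qquad v_j=\theta_j(1-\theta_j)\log^2\frac{\theta^*(1-\theta_j)}{\theta_j(1-\theta^*)} .$$

**Corollary.** *In the setting of Theorem 2:*

*(i) For $\alpha\in(0,1)$, let $z_\alpha\in(\theta_j,\theta^*)$ solve $d(z,\theta_j)=\alpha\,d(z,\theta^*)$. The quantile of order $1-n^{-\alpha}$ of $N_j^B$ is*
$$(1+o(1))\frac{\log n}{d(z_\alpha,\theta^*)},$$
*and that of every regular strategy is asymptotically at least as large.*

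*(ii) $(N_j^B-\ell/d_j)/\sqrt\ell$ converges in law to $\mathcal N(0,v_j/d_j^3)$.*

*(iii) $\mathbb E_\theta[N_j^B]\le\ell/d_j+O(\log\ell)$.*

As $\alpha$ goes from $0$ to $1$, the denominator in (i) moves from the Lai–Robbins divergence to the Chernoff information between the two arms.

*Proof.* (i) Let $z\in(\theta_j,\theta^*)$ and $k=\lfloor\ell/d(z,\theta^*)\rfloor$. The event $\tau_j>k$ requires $\hat\mu_{j,k}\ge z-o(1)$. Conversely, given that $k\hat\mu_{j,k}=\lceil kz\rceil$, the cycle lemma gives this event probability at least $1/k$. The binomial bounds then yield
$$\mathbb P_\theta(\tau_j>k)=n^{-d(z,\theta_j)/d(z,\theta^*)+o(1)} .$$
The ratio in the exponent is continuous and strictly increasing in $z$. Lemmas 4 and 5 conclude.

(ii) Let $Z_k$ be the log-likelihood ratio of $\theta_j$ against $\theta^*$ after $k$ draws. It is a random walk with drift $d_j$ and step variance $v_j$, and
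$$Z_k\le kd^+(\hat\mu_{j,k},\theta^*)\le Z_k+kd(\hat\mu_{j,k},\theta_j).$$
By Chernoff's bound, the last term is at most $2\log\ell$ for all $k\le M$, with probability tending to one. So, with probability tending to one, $\tau_j$ lies between the passage times of $Z$ at $L-2\log\ell$ and at $L$. The renewal central limit theorem [7] says that the passage time at a level $L\to\infty$ is asymptotically normal, with mean $L/d_j$ and variance $Lv_j/d_j^3$. Lemmas 4 and 5, with $\pi=B$, transfer this limit to $N_j^B$.

(iii) Wald's identity gives $\mathbb E_\theta\tau_j\le(L+c_1)/d_j$. By Lemma 4, it then suffices to show that $\mathbb P_\theta(N^B_j>m)=O(1/n)$.

Let $y=\theta^*-\Delta/2$, let $i$ be optimal and let $k<m$. By (3), $G_{i,k}(y)<\ell^A/n$ implies $kd^+(\hat\mu_{i,k},y)\ge\ell-O(\log\ell)$, and hence $k\ge\ell/(2c_1)$. For $z\le y$ we have $d(z,\theta^*)\ge d(z,y)+d(y,\theta^*)$. By Chernoff's bound, these events therefore have total probability $o(1/n)$.

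On $\Omega_1$ and outside these events, apply Theorem 1 with $\lambda=y-\varepsilon$. No suboptimal arm exceeds $m$ draws while $r\ge n/2$. After that, an optimal arm has at least $m$ observations, so the same holds until the end. ∎

## 4 Comparison with Bayes-UCB and conclusions

At round $t\ge1$, the Bayes-UCB index of [9] is the posterior quantile of order $1-1/(t\ell^c)$. The corresponding KL-UCB index is the largest $x$ with $kd^+(\hat\mu_{j,k},x)\le\log(t\ell^c)$. We take $c\ge5$, as in [9]. By (3), the first index is at most the second.

Both strategies are regular. On $\Omega_1$, the index of an arm with at least $m$ observations is within $\varepsilon$ of its mean. If such an arm has gap at least $1/\ell$ and is drawn at round $t$, an optimal arm $i$ must satisfy $G_{i,k}(\theta^*-\varepsilon)\le1/t$ for some $k<m$. By (12) this has probability at most $m/(\varepsilon t)$, and summing over $t$ gives (1).

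**Proposition.** *Let $K=2$, $0<\theta_2<\theta_1<1$ and $\kappa=\log(1-\theta_1)/\log(1-\theta_2)>1$. Let $\pi$ be Bayes-UCB or KL-UCB as above.*

*(i) For $\beta\in(0,1)$, $\kappa'>\kappa$ and large $n$, $\ \mathbb P_\theta(N_2^\pi>n^\beta)\ge n^{-\beta\kappa'}$.*

*(ii) There is $c'>0$ such that, for large $n$,*
$$\mathbb P_\theta(N_2^{\rm FHG}>n/3)\ge c'\Big(\frac{\log n}n\Big)^{\kappa},\qquad\text{whereas}\qquad \mathbb P_\theta(N_2^\pi>n/4)=o(n^{-\kappa}).$$

Part (i) is the phenomenon identified by Fan and Glynn [4]. We include its short proof for the present tuning.

*Proof.* Write $\kappa(\lambda)=\log(1-\theta_1)/\log(1-\lambda)$.

(i) Choose $\lambda\in(0,\theta_2)$ with $\kappa(\lambda)<\kappa'$. Almost surely $\inf_kG_{2,k}(\lambda)>0$. So, with probability tending to one, the index of arm 2 always exceeds $\lambda$.

Let $k=\lceil\log(2n^\beta\ell^c)/|\log(1-\lambda)|\rceil$. With probability $n^{-\beta\kappa(\lambda)+o(1)}$, and independently of arm 2, the first $k$ outcomes of arm 1 are zeros. After these draws its index is at most $\lambda$ until round $2n^\beta$. When both events occur, $N_2^\pi>n^\beta$.

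(ii) For FHG, let $\lambda=\theta_2-2\varepsilon$. By (7) and the bound on $\Omega^c$ in Lemma 4, with probability tending to one, the outcomes of arm 2 are such that $\nu_2>\lambda$ whenever $r\ge n/2$. If arm 1 has shown $k$ zeros and no ones, every stopping time satisfies, under the posterior,
$$\mathbb E[(\theta_1-\lambda)\tau]\le\frac1{k+2}-\lambda+\frac{n(1-\lambda)^{k+2}}{k+2}.$$
This is negative for $k=\lceil(\ell-\log\ell+C')/|\log(1-\lambda)|\rceil$, with $C'$ a large constant. If arm 1 starts with $k$ zeros, it is therefore drawn at most $k$ times while $r\ge n/2$. Since $\kappa(\lambda)=\kappa+O(\varepsilon)$, the probability $(1-\theta_1)^k$ is of order $(\ell/n)^\kappa$.

For $\pi$, let $\lambda=\theta_2+\varepsilon$. If $N_2^\pi>n/4$, then arm 2 is drawn at some round $t\ge n/5$ with at least $n/5$ observations. Except with superpolynomially small probability, its index is then at most $\lambda$. Thus $G_{1,k}(\lambda)\le5/(n\ell^c)$ for some $k$.

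By Hoeffding's inequality, the values $k>C'\ell$ contribute probability $o(n^{-\kappa})$ if $C'$ is large. For $k\le C'\ell$, inequality (3) gives
$$kd^+(\hat\mu_{1,k},\lambda)\ge\ell+(c-1)\log\ell-O(1).$$
The function $z\mapsto d(z,\theta_1)-\kappa(\lambda)d(z,\lambda)$ is concave, vanishes at $0$ and is positive at $\lambda$. It is therefore nonnegative on $[0,\lambda]$. Chernoff's bound and a union over $k$ give probability $O(\ell)\,(n\ell^{c-1})^{-\kappa(\lambda)}=o(n^{-\kappa})$. ∎

The risk reported for FHG in [9] thus has an asymptotic counterpart: FHG is more likely than the two index strategies to draw the wrong arm a third of the time. Since $\kappa$ can be arbitrarily close to $1$, part (ii) also shows that the remainder in (2) cannot be replaced by $n^{-1-\eta}$, for a fixed $\eta>0$, at all parameters.

At every confidence level $1-n^{-\alpha}$ with $\alpha\in(0,1)$, the ranking is reversed. The regret quantiles of Bayes-UCB and KL-UCB are polynomial in $n$. Those of FHG and of the Bayes-optimal policy are logarithmic, with the smallest constant that a regular strategy can achieve. Section 3 uses nothing about $B$ beyond the quantile rule of Theorem 1, so Bayes-UCB gains the same property if its quantile is fixed at order $1-1/n$.

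These results are asymptotic, with $K$ fixed and constants that we have not optimized, so they give no numerical guarantee at the horizons simulated in [9]. When several arms are suboptimal, the comparison of total regrets is proved only down to probability $n^{-\alpha_0}$, while the comparison for each arm holds down to $\mathrm{polylog}(n)/n$. Other priors and other reward families are not treated.

## References

[1] J.-Y. Audibert, R. Munos, Cs. Szepesvári, Exploration–exploitation tradeoff using variance estimates in multi-armed bandits, *Theoretical Computer Science* 410, 2009.

[2] P. Auer, N. Cesa-Bianchi, P. Fischer, Finite-time analysis of the multiarmed bandit problem, *Machine Learning* 47, 2002.

[3] D. A. Berry, B. Fristedt, *Bandit Problems: Sequential Allocation of Experiments*, Chapman and Hall, 1985.

[4] L. Fan, P. W. Glynn, The fragility of optimized bandit algorithms, arXiv:2109.13595, 2021.

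[5] L. Fan, P. W. Glynn, The typical behavior of bandit algorithms, preprint, 2022.

[6] A. Garivier, O. Cappé, The KL-UCB algorithm for bounded stochastic bandits and beyond, *COLT*, 2011.

[7] A. Gut, *Stopped Random Walks*, 2nd edition, Springer, 2009.

[8] E. Kaufmann, On Bayesian index policies for sequential resource allocation, *Annals of Statistics* 46, 2018.

[9] E. Kaufmann, O. Cappé, A. Garivier, On the efficiency of Bayesian bandit algorithms from a frequentist point of view, NIPS workshop paper, 2011.

[10] T. L. Lai, Adaptive treatment allocation and the multi-armed bandit problem, *Annals of Statistics* 15, 1987.

[11] T. L. Lai, H. Robbins, Asymptotically efficient adaptive allocation rules, *Advances in Applied Mathematics* 6, 1985.

[12] T. Lattimore, Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits, *COLT*, 2016.

[13] S. Panda, S. Agrawal, Regret tail characterization of optimal bandit algorithms with generic rewards, arXiv:2604.14876, 2026.

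[14] D. Russo, A note on the equivalence of upper confidence bounds and Gittins indices for patient agents, arXiv:1904.04732, 2019.

[15] A. Salomon, J.-Y. Audibert, Deviations of stochastic bandit regret, *ALT*, 2011.

[16] D. Simchi-Levi, Z. Zheng, F. Zhu, Regret distribution in stochastic bandits: optimal trade-off between expectation and tail risk, arXiv:2304.04341, 2023.
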